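# Convergence under the α-β-Condition without Stepsize Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Islamov, Ajroldi, Orvieto and Lucchi introduced the α-β-condition to describe non-convex losses with saddle points and local minima. Their main theoretical result is that SGD, SPS$_{\max}$ and NGN converge under this condition up to an explicit error, and they give a separate proof for each method. We derive all three guarantees from one short telescoping argument, which bounds the non-negative losses $f_i-f_i^*$ and subtracts their optimal mean only at the end. What remains for each method is a scalar inequality, checked in a few lines. The proof is self-contained, keeps the original hypotheses, and improves the constants.

## 1 Introduction

Convergence guarantees in function value need some structure in the loss, and convexity is too much to ask of a neural network. The α-β-condition of Islamov et al. [1] is a substitute that allows non-optimal stationary points. Under this condition, the three theorems of [1, Section 4.1] bound the suboptimality of SGD, of the stochastic Polyak stepsize SPS$_{\max}$ [2], and of the non-negative Gauss-Newton stepsize NGN [3].

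The original proofs all aim at a recursion containing $f_i(x)-f_i(x_p)$, where $x_p$ minimizes the average loss. This difference can have either sign, so a random stepsize multiplying it cannot simply be replaced by a lower bound. We never form this difference. Both $f_i(x)-f_i^*$ and $f_i(x_p)-f_i^*$ are non-negative, and we keep them apart until the recursion has been summed.

Our contributions are as follows.

1. We prove the three theorems with a single recursion. The SGD theorem is the case in which the remaining scalar inequality is the standard bound $\|\nabla f_i\|^2\le 2L(f_i-f_i^*)$.
2. For NGN, one identity and one chain of inequalities replace two imported lemmas and a splitting of the stepsize into deterministic and random parts.
3. The same argument gives stronger statements. It doubles the stepsize range of SGD, weakens the requirement $\alpha\ge\beta+1$ for NGN, and halves the stated non-vanishing term for both methods in the limit of small stepsizes.

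## 2 Related work

### 2.1 Analyses based on non-negative losses

Bounding the loss of an algorithm by a multiple of the loss of a comparator is an old idea. It underlies the small-loss, or $L^*$, bounds of online learning [4], [5, Section 4.2], and we take it from there. The closest use we know is by Orabona and D'Orazio [6, Theorem 3 and Remark 3], who treat a family of Polyak stepsizes for convex losses in this way. Expanding the squared distance to a minimizer is the textbook approach to SGD [7].

Other unified analyses exist under different assumptions. Schaipp, Gower and Taylor [8] compare SGD, SPS and NGN through a stability index, for convex and weakly convex problems. Galli, Parletta and Paudice [9] isolate a one-step inequality shared by several stepsize rules under convexity and interpolation. Under the α-β-condition, the only earlier proofs we know are those of [1].

### 2.2 Comparison with the original proofs

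**Steps that are removed.** Table 1 lists them. Here "re-centering" means rewriting $f_i(x)-f_i^*$ in terms of $f_i(x)-f_i(x_p)$.

*Table 1: Work specific to each method. In addition, [1] expands and sums a distance recursion for each method, which we do once.*

| Method | In [1, Appendix C.2] | Here |
|---|---|---|
| SGD | Apply the gradient bound, re-center, and absorb a term using the stepsize restriction | Apply the gradient bound |
| SPS$_{\max}$ | Import two stepsize bounds from [2], re-center, and discard a term | Multiply the two stepsize bounds |
| NGN | Import Lemmas 2.1 and 4.2 of [3], split $\gamma_k=\rho+\epsilon_k$, solve for $\rho$, bound $\epsilon_k$, and track four coefficients | Use one identity in the chain (10) |

**Ingredients that are kept.** The form (3) of the condition appears as an intermediate step in the SPS$_{\max}$ proof of [1], and the two bounds on the Polyak stepsize are from [2]. Our NGN identity is a rearrangement of Lemma 4.1 of Orvieto and Xiao [3], who also combine it with smoothness in their Lemma 4.2. Our combination controls the descent term and the squared step together, which is why no splitting is needed. All of these ingredients are proved below.

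## 3 The α-β-condition

**Setting.** Let $f=\frac1n\sum_{i=1}^n f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is differentiable and $f_i^*:=\inf f_i$ is finite. The set $\mathcal S$ of minimizers of $f$ is assumed non-empty, and $f^*$ is the minimum value. The interpolation and positivity errors are

$$
\sigma_{\rm int}^2:=\frac1n\sum_{i=1}^n(f^*-f_i^*),\qquad \sigma_{\rm pos}^2:=\frac1n\sum_{i=1}^n f_i^* .
$$

We study the iteration

$$
x^{k+1}=x^k-\gamma_k\nabla f_{i_k}(x^k). \tag{1}
$$

The indices $i_k$ are uniform on $\{1,\dots,n\}$, independent of each other and of $x^0$. The stepsize $\gamma_k$ is a measurable function of $(x^k,i_k)$.

**Definition 1** ([1]). Let $\alpha>\beta\ge0$. The α-β-condition holds on $\mathcal X\subseteq\mathbb R^d$ if every $x\in\mathcal X$ has a nearest point $x_p$ in $\mathcal S$ such that, for all $i$,

$$
\langle\nabla f_i(x),x-x_p\rangle\ge\alpha\big(f_i(x)-f_i(x_p)\big)-\beta\big(f_i(x)-f_i^*\big). \tag{2}
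$$

**An equivalent form.** With $\delta:=\alpha-\beta>0$, inequality (2) reads

$$
\langle\nabla f_i(x),x-x_p\rangle\ge\delta\big(f_i(x)-f_i^*\big)-\alpha\big(f_i(x_p)-f_i^*\big). \tag{3}
$$

## 4 Convergence of the algorithms

The following two assumptions are in force throughout.

**Assumption 1.** The α-β-condition holds on a set $\mathcal X$ containing the iterates.

The containment is automatic if $\mathcal X=\mathbb R^d$. It is implicit in [1], where (2) is applied at every iterate.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

Smoothness gives $f_i^*\le f_i\big(x-\frac1L\nabla f_i(x)\big)\le f_i(x)-\frac1{2L}\|\nabla f_i(x)\|^2$. We use only the resulting gradient bound

$$
\|\nabla f_i(x)\|^2\le 2L\big(f_i(x)-f_i^*\big). \tag{4}
$$

For $K\ge1$, write

$$
D^2:=\mathbb E\big[\operatorname{dist}(x^0,\mathcal S)^2\big],\qquad R_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E\big[f(x^k)-f^*\big].
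$$

The theorems of [1] bound $\min_{0\le k<K}\mathbb E[f(x^k)-f^*]$, which is at most $R_K$. We state the results here and prove them in Appendix A.

**Convergence of SGD.** The first result concerns the constant stepsize $\gamma_k=\gamma$.

**Theorem 1.** If $0<\gamma<\delta/L$, then SGD satisfies

$$
R_K\le\frac{D^2}{2\gamma(\delta-\gamma L)K}+\frac{\beta+\gamma L}{\delta-\gamma L}\,\sigma_{\rm int}^2 .
$$

In particular, if $\gamma\le\frac{\alpha-\beta}{2L}$, then

$$
R_K\le\frac{D^2}{\gamma(\alpha-\beta)K}+\frac{2L\gamma}{\alpha-\beta}\sigma_{\rm int}^2+\frac{2\beta}{\alpha-\beta}\sigma_{\rm int}^2 . \tag{5}
$$

Inequality (5) is the SGD bound of [1]. As $K\to\infty$ and then $\gamma\to0$, the first bound tends to $\beta\sigma_{\rm int}^2/(\alpha-\beta)$, which is half the last term of (5).

**Convergence of SPS$_{\max}$.** For parameters $c,\gamma_{\rm b}>0$, this method uses

$$
\gamma_k=\min\left\{\frac{f_{i_k}(x^k)-f_{i_k}^*}{c\|\nabla f_{i_k}(x^k)\|^2},\ \gamma_{\rm b}\right\}.
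$$

If the gradient vanishes, the stepsize does not affect (1), and we set $\gamma_k=\gamma_{\rm b}$.

**Theorem 2.** Let $c>\frac1{2\delta}$, $\gamma_{\min}:=\min\{\frac1{2cL},\gamma_{\rm b}\}$ and $c_1:=\frac{c}{\gamma_{\min}(2\delta c-1)}$. Then SPS$_{\max}$ satisfies

$$
R_K\le\frac{c_1D^2}{K}+(2\alpha c_1\gamma_{\rm b}-1)\,\sigma_{\rm int}^2 .
$$

The corresponding bound in [1] is larger by exactly $\sigma_{\rm int}^2$.

**Convergence of NGN.** For positive losses and a parameter $\gamma>0$, this method uses

$$
\gamma_k=\frac{\gamma}{1+\frac{\gamma}{2f_{i_k}(x^k)}\|\nabla f_{i_k}(x^k)\|^2}.
$$

We write $z_+:=\max\{z,0\}$.

**Theorem 3.** Suppose that every $f_i$ is positive and that $s:=\frac{\gamma L}{1+\gamma L}<\delta$. With $A:=(1-s)(\delta-s)$, NGN satisfies

$$
R_K\le\frac{D^2}{2\gamma AK}+\Big(\frac\alpha A-1\Big)\sigma_{\rm int}^2+s\Big(\frac sA-1\Big)_+\sigma_{\rm pos}^2 . \tag{6}
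$$

In particular, if $\alpha\ge\beta+1$, then every $\gamma>0$ is allowed, and with $c_2:=2\gamma L(\delta-1)+\delta$,

$$
R_K\le\frac{(1+2\gamma L)^2D^2}{2\gamma c_2K}+\frac{3\alpha\gamma L(1+\gamma L)+\beta}{c_2}\,\sigma_{\rm int}^2+\frac{\gamma L(2\gamma L-1)_+}{c_2}\,\sigma_{\rm pos}^2 . \tag{7}
$$

The NGN theorem of [1] states (7) with $2\beta$ in place of $\beta$, although its proof also yields $\beta$. The denominator of its $\sigma_{\rm pos}^2$ term is printed as an undefined symbol $a$, which the last display of that proof identifies as $c_2$.

## 5 Conclusion and limitations

The three convergence theorems under the α-β-condition follow from one recursion for non-negative losses. The gain differs between the methods. The original SGD proof was already short: we keep its distance expansion and remove the re-centering and absorption steps. The larger savings come from the NGN proof and from running the recursion only once. We have not treated the supplementary results of [1] on decreasing stepsizes and on a variant of AdaGrad-norm.

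## A Deferred proofs

### A.1 The common recursion

Each of the three stepsizes has the form $\gamma_k=\gamma u$ with $0\le u\le1$, where $\gamma:=\gamma_{\rm b}$ for SPS$_{\max}$. At step $k$, abbreviate

$$
m:=f_{i_k}^*,\qquad h:=f_{i_k}(x^k)-m\ge0,\qquad q:=\frac\gamma2\|\nabla f_{i_k}(x^k)\|^2 .
$$

The gradient bound (4) says that $q\le\gamma Lh$.

**Lemma 1.** Suppose that, for constants $A>0$ and $B\ge0$, every step satisfies

$$
\delta uh-u^2q\ge Ah-Bm. \tag{8}
$$

Then

$$
R_K\le\frac{D^2}{2\gamma AK}+\Big(\frac\alpha A-1\Big)\sigma_{\rm int}^2+\frac BA\,\sigma_{\rm pos}^2 . \tag{9}
$$

*Proof.* We may fix $x^0$ and integrate (9) over it afterwards, so all expectations are finite sums. Let $x_p^k$ be the point that Definition 1 assigns to $x^k$. Put $d_k:=\operatorname{dist}(x^k,\mathcal S)$ and $h_p:=f_{i_k}(x_p^k)-m\ge0$. By (3), and then by (8) and $u\le1$,

$$
\begin{aligned}
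d_{k+1}^2\le\|x^k-x_p^k-\gamma u\nabla f_{i_k}(x^k)\|^2
&\le d_k^2-2\gamma\big(\delta uh-u^2q-\alpha uh_p\big)\\
&\le d_k^2-2\gamma\big(Ah-Bm-\alpha h_p\big).
\end{aligned}
$$

Since $i_k$ is independent of $(x^k,x_p^k)$, the means of $h$, $h_p$ and $m$ are $\mathbb E[f(x^k)-f^*]+\sigma_{\rm int}^2$, $\sigma_{\rm int}^2$ and $\sigma_{\rm pos}^2$, respectively. Taking expectations and averaging over $0\le k<K$ gives

$$
A\big(R_K+\sigma_{\rm int}^2\big)\le\frac{D^2}{2\gamma K}+\alpha\sigma_{\rm int}^2+B\sigma_{\rm pos}^2 . \qquad\blacksquare
$$

### A.2 Proof of Theorem 1

Here $u=1$, so $q\le\gamma Lh$ is exactly (8) with $A=\delta-\gamma L$ and $B=0$. Lemma 1 gives the first bound, because $\alpha-A=\beta+\gamma L$. If $\gamma L\le\delta/2$, then $A\ge\delta/2$, which gives (5). $\blacksquare$

### A.3 Proof of Theorem 2

Here $u=\min\{1,h/(2cq)\}$, with $u=1$ if $q=0$. Thus $uq\le h/(2c)$, and $q\le\gamma_{\rm b}Lh$ gives $u\ge\gamma_{\min}/\gamma_{\rm b}$. Hence

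$$
\delta uh-u^2q\ge u\Big(\delta-\frac1{2c}\Big)h\ge\frac{h}{2c_1\gamma_{\rm b}} .
$$

Apply Lemma 1 with $A=1/(2c_1\gamma_{\rm b})$ and $B=0$. $\blacksquare$

### A.4 Proof of Theorem 3

Here $m\ge0$, $h+m>0$, and $u=1-r$ with $r:=q/(h+m+q)$. Therefore $uq=r(h+m)$, or equivalently

$$
uh+uq=h+rm .
$$

The bound $q\le\gamma Lh$ can be written as $q\le s(h+q)$. It shows that $r\le s$ and, together with the identity, that

$$
uq\le s(h+rm),\qquad uh\ge(1-s)(h+rm).
$$

Using these two inequalities in turn, along with $\delta>s$ and $u\le1$, we get

$$
\delta uh-u^2q\ \ge\ (\delta-s)\,uh-s\,u\,r\,m\ \ge\ A(h+rm)-s\,r\,m\ \ge\ Ah-s(s-A)_+\,m. \tag{10}
$$

Lemma 1 with $B=s(s-A)_+$ gives (6).

It remains to express the bound in the constants of [1]. Let $\delta\ge1$ and $t:=\gamma L$, so that $c_2\ge\delta\ge1>s$. Since $s\le\frac{2t}{1+2t}$, we have $\delta-s\ge\frac{c_2}{1+2t}$. Consequently,

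$$
\begin{aligned}
\frac1A&\le\frac{(1+t)(1+2t)}{c_2}\le\frac{(1+2t)^2}{c_2},\\
\frac\alpha A-1&\le\frac{\alpha(1+t)(1+2t)-\delta}{c_2}\le\frac{3\alpha t(1+t)+\beta}{c_2},\\
s\Big(\frac sA-1\Big)&\le\frac{t}{1+t}\cdot\frac{t(1+2t)-1}{c_2}=\frac{t(2t-1)}{c_2}.
\end{aligned}
$$

Taking positive parts in the last line and substituting into (6) gives (7). $\blacksquare$
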